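\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\renewcommand{\S}{\mathbb{S}}
\newcommand{\f}{\mathcal{F}}
\newcommand{\be}{\beta}
\newcommand{\de}{\delta}
\newcommand{\te}{\theta}
\newcommand{\De}{\Delta}
\newcommand{\lan}{\langle}
\newcommand{\ran}{\rangle}
\newcommand{\lf}{\lfloor}
\newcommand{\rf}{\rfloor}
\newcommand{\im}{\mathrm{i}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\stab}{\stackrel{\mathcal{L}-s}{\longrightarrow}}
\newcommand{\schw}{\stackrel{d}{\longrightarrow}}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{prop}{Proposition}[section]
\newtheorem{theo}[prop]{Theorem}
\theoremstyle{definition}
\newtheorem{rem}[prop]{Remark}

\begin{document}

\title{On the realised quadratic variation of multivariate stable L\'evy
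processes: a short proof of the limit theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent In this paper we give a short proof of the theorem of Heiny and
Podolskij on the functional stable convergence of the realised quadratic
variation of a multivariate symmetric $\be$-stable L\'evy process. One argument
covers all $\be\in(0,2)$. It\^o's formula splits the characteristic function of
the error on a single sampling interval into two terms. The first is computed
by Fubini's theorem, and the second is controlled by the first through the
Cauchy--Schwarz inequality. The same computation gives the rate, the law of the
limit and its independence of the underlying process.

\medskip
\noindent\textit{Key words:} characteristic functions, high frequency data,
quadratic variation, stable convergence, stable L\'evy processes.

\medskip
\noindent\textit{AMS 2020 subject classifications:} 60F17, 60G52, 60H05.
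\end{abstract}

\section{Introduction}\label{sec1}

Quadratic variation is the basic measure of the variability of a
semimartingale, and its recovery from high frequency data is a central theme in
the statistics of stochastic processes; see \cite{JP12}. When a $d$-dimensional
semimartingale $Y$ is sampled on a grid of mesh $\De_n\to0$, the matrix $[Y]_t$
is consistently estimated by the \textit{realised quadratic variation}
\[
[Y]^n_t:=\sum_{j=1}^{\lf t/\De_n\rf}
\big(Y_{j\De_n}-Y_{(j-1)\De_n}\big)\big(Y_{j\De_n}-Y_{(j-1)\De_n}\big)^{\top}.
\]
For It\^o semimartingales with a Brownian component the error has order
$\De_n^{1/2}$; see \cite[Theorem 5.4.2]{JP12}. Without such a component the
error is smaller, and its size depends on the small jumps. Jacod \cite{J04}
analysed the relevant iterated integrals in his work on the Euler scheme for
L\'evy driven equations (see \cite{WY26} for a recent study of this scheme for
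McKean--Vlasov equations). Diop, Jacod and Todorov \cite{DJT13} developed the
theory for univariate pure jump semimartingales. Its simplest instance reads as
follows.

\begin{theo}[\cite{DJT13}; cf.\ {\cite[Theorem 1.2]{J04}}]\label{thuni}
Let $L$ be a real symmetric stable process with L\'evy measure
$c|x|^{-1-\be}dx$, where $c>0$ and $\be\in(0,2)$. Then
\[
\big(\De_n\log(1/\De_n)\big)^{-1/\be}
\big([L]^n_t-[L]_{\De_n\lf t/\De_n\rf}\big)\stab 2L'_t,
\]
where $L'$ is an independent symmetric stable process with L\'evy measure
$c^2\be^{-1}|x|^{-1-\be}dx$.
\end{theo}

\noindent
Heiny and Podolskij \cite{HP21} proved the multivariate version, which is
Theorem \ref{th1} below, and identified the L\'evy measure of the matrix-valued
limit. Their proof follows the scheme of \cite{J04,DJT13}. The jumps are cut at
a vanishing threshold, chosen differently for $\be>1$ and $\be\le1$, and the
error on each sampling interval is split into five terms according to the
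number of jumps above the threshold. Four terms are removed by moment and
Poisson estimates, with extra work when $\be=1$. The surviving term is not the
same in the two regimes, so two separate limit theorems are proved. The
independence of the limit is then obtained from a further argument in
\cite{DJT13}.

Our purpose is to prove the full theorem without a vanishing threshold in the
process, without counting jumps and without distinguishing values of $\be$. The
error on one sampling interval is a stochastic integral $X=\int\lan h,dL\ran$
whose integrand $h$ is an affine function of $L$. If $\psi$ denotes the
characteristic exponent of $L$, then It\^o's formula gives, once the jumps above
a fixed level are removed,
\[
1-\E[e^{\im X_t}]=\int_0^t\E\big[e^{\im X_s}\psi(h_s)\big]\,ds .
\]
With the factor $e^{\im X_s}$ replaced by $1$, the right side can be computed,
because the characteristic function of $h_s$ is known. The replacement is
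harmless because the same identity bounds $\E[|e^{\im X_s}-1|^2]$. Apart from
basic stochastic calculus, the only outside result we need is Skorokhod's
theorem on the convergence of random walks to L\'evy processes.

Several ingredients come from earlier work. The reduction to an i.i.d.\ array,
the joint convergence with the discretised process and the removal of jumps
above a fixed level are as in \cite[Section 2]{J04} and \cite{DJT13,HP21}; it is
also remarked in \cite{J04} that the proofs given there extend to several
dimensions. The displayed identity is the usual starting point of the
characteristic function method for semimartingales \cite{JS03}, and for stable
integrals it is closely related to the inner clock of Rosi\'nski and
Woyczy\'nski \cite{RW86}. A double integral similar to our \eqref{In} appears in
\cite{HP21} for the leading term when $\be>1$. The logarithm in the rate
reflects the tail behaviour of double stable integrals, which Samorodnitsky and
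Szulga \cite{SS89} determined by series expansions; we do not use their result.
Our contribution is to apply the identity to the undivided error and to bound
the remainder by means of the main term.

Section \ref{sec2} fixes the notation and states the theorem. Section
\ref{sec3} contains the proof.

\section{The model, notation and main result}\label{sec2}

\subsection{Notation}

We keep the notation of \cite{HP21}. On $\R^d$ we use the Euclidean scalar
product $\lan\cdot,\cdot\ran$ and norm $\|\cdot\|$, with unit sphere $\S_d$. On
$\R^{d\times d}$ we use $\lan A,B\ran_{\tr}=\tr(A^\top B)$ and the associated
norm $\|\cdot\|_{\tr}$, with unit sphere $\S_{d\times d}$. For $x,x'\in\R^d$ put
$x^{\otimes2}=xx^\top$ and $x\odot x'=xx'^\top+x'x^\top$. Then
\begin{equation}\label{alg}
\|x\odot x'\|_{\tr}^2=2\big(\|x\|^2\|x'\|^2+\lan x,x'\ran^2\big),\qquad
\lan u,x\odot x'\ran_{\tr}=\lan(u+u^\top)x,x'\ran
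\end{equation}
for $u\in\R^{d\times d}$. The jumps of a c\`adl\`ag process $Y$ are
$\De Y_s=Y_s-Y_{s-}$, and its increments along the grid are
$\De^n_jY=Y_{j\De_n}-Y_{(j-1)\De_n}$. The mesh $\De_n\in(0,1)$ is any sequence
tending to $0$.

Convergence of processes refers to the Skorokhod $J_1$-topology on
$[0,\infty)$. Our limits have no fixed discontinuities, so this includes
convergence on every $[0,T]$. Let $Y^n$ be defined on $(\Omega,\f,\P)$ and $Y$ on
an extension with expectation $\overline\E$. The \textit{stable convergence}
$Y^n\stab Y$ means that $\E[Zg(Y^n)]\to\overline\E[Zg(Y)]$ whenever $g$ is
bounded and continuous and $Z$ is bounded and $\f$-measurable.

\subsection{The setting}

Let $\be\in(0,2)$ and let $H$ be a finite symmetric measure on $\S_d$.
Throughout, $L$ is a L\'evy process on $(\Omega,\f,(\f_t)_{t\ge0},\P)$ with
triplet $(0,0,G)$, where in polar coordinates
\[
G(dx)=\rho^{-1-\be}\,d\rho\,H(d\te),\qquad x=\rho\te,\quad \rho>0,\ \te\in\S_d .
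\]
Its quadratic variation is $[L]_t=\sum_{s\le t}(\De L_s)^{\otimes2}$. For
$r\in(0,\infty]$ let $G_r$ be the restriction of $G$ to $\{\|x\|\le r\}$, and set
\[
\psi_r(z):=\int\big(1-\cos\lan z,x\ran\big)\,G_r(dx),\qquad \psi:=\psi_\infty .
\]
By symmetry, $\E[e^{\im\lan z,L_t\ran}]=e^{-t\psi(z)}$. The substitution
$\rho\mapsto\lambda\rho$ and the inequality $1-\cos v\le v^2$ show that, for
$\lambda>0$,
\begin{equation}\label{psi}
\psi_r(\lambda z)=\lambda^\be\psi_{\lambda r}(z),\qquad
\psi_r(z)\le C_0\,r^{2-\be}\|z\|^2,\qquad
\psi_r(z)\le\psi(z)\le C_0\|z\|^\be ,
\end{equation}
where $C_0$ depends only on $\be$ and $H$.

\subsection{The limit theorem}

The rate of convergence is $\de_n:=(\De_n\log(1/\De_n))^{-1/\be}$.

\begin{theo}[{\cite[Theorem 2.2]{HP21}}]\label{th1}
For every $\be\in(0,2)$,
\[
U^n_t:=\de_n\big([L]^n_t-[L]_{\De_n\lf t/\De_n\rf}\big)\stab U_t
\]
as processes. The limit $U$ lives on an extension of the probability space, is
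independent of $\f$, and is an $\R^{d\times d}$-valued L\'evy process with
triplet $(0,0,\nu_U)$, where
\begin{align*}
\nu_U(B)&=\frac1{2\be}\int_{\S_{d\times d}}\mu(dz)\int_0^\infty
\1_B(\rho z)\,\rho^{-1-\be}\,d\rho,\\
\mu(A)&=\int_{\S_d^2}
\1_A\Big(\frac{\te_1\odot\te_2}{\|\te_1\odot\te_2\|_{\tr}}\Big)
\big(2(1+\lan\te_1,\te_2\ran^2)\big)^{\be/2}H(d\te_1)H(d\te_2)
\end{align*}
for Borel sets $B\subset\R^{d\times d}\setminus\{0\}$ and
$A\subset\S_{d\times d}$.
\end{theo}

\noindent
We will recognise $U$ by its characteristic exponent. By \eqref{alg}, the weight
in $\mu$ equals $\|\te_1\odot\te_2\|_{\tr}^\be$. Rescaling $\rho$ therefore gives
$\nu_U(B)=\frac1{2\be}\iint\1_B(\te\odot x)\,G(dx)H(d\te)$. This measure is
symmetric, and the second identity in \eqref{alg} yields
\begin{equation}\label{Psi}
\overline\E\big[e^{\im\lan u,U_t\ran_{\tr}}\big]=e^{-t\Psi(u)},\qquad
\Psi(u)=\frac1{2\be}\int_{\S_d}\psi\big((u+u^\top)\te\big)\,H(d\te).
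\end{equation}

\section{Proof of Theorem \ref{th1}}\label{sec3}

\subsection{Reduction to one sampling interval}

Put $L^n_t:=L_{\De_n\lf t/\De_n\rf}$. Then $(L^n,U^n)$ is the partial sum
process of the i.i.d.\ pairs $(\De^n_jL,\xi^n_j)$, where
$\xi^n_j:=\de_n\big((\De^n_jL)^{\otimes2}-\De^n_j[L]\big)$. The theorem rests on
the following expansion of their characteristic function.

\begin{prop}\label{key}
Let $y\in\R^d$, $u\in\R^{d\times d}$ and
$\varphi_n:=\E\big[\exp\big(\im\lan y,L_{\De_n}\ran
+\im\lan u,\xi^n_1\ran_{\tr}\big)\big]$. Then
\[
\De_n^{-1}(1-\varphi_n)\to\psi(y)+\Psi(u).
\]
\end{prop}

\noindent
To pass to processes we use Skorokhod's theorem \cite{S57}; see
\cite[Theorem 16.14]{K02} or \cite[VII.3.6]{JS03}.

\begin{quote}
\textit{For each $n$ let $(\zeta^n_j)_{j\ge1}$ be i.i.d.\ random vectors, put
$S^n_t=\sum_{j\le\lf t/\De_n\rf}\zeta^n_j$, and let $Y$ be a L\'evy process. If
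$S^n_1\schw Y_1$, then $S^n\schw Y$ in the $J_1$-topology.}
\end{quote}

\noindent
(The references take $1/\De_n$ to be an integer. The general case follows by a
linear change of time with slope $\De_n\lf1/\De_n\rf\to1$.)

\begin{proof}[Proof of Theorem \ref{th1}]
Construct $U$ on a product extension, independently of $\f$. Proposition
\ref{key} gives $\varphi_n^{\lf1/\De_n\rf}\to e^{-\psi(y)-\Psi(u)}$ for all
$(y,u)$, which means that $(L^n_1,U^n_1)\schw(L_1,U_1)$. By Skorokhod's theorem,
$(L^n,U^n)\schw(L,U)$ as processes.

Let $g$ be bounded and continuous on the Skorokhod space, and let
$Z=f(L_{t_1},\dots,L_{t_k})$ with $f$ bounded and continuous. Since $L$ has no
fixed discontinuities, $L^n_t\to L_t$ almost surely for each $t$, and the
continuous mapping theorem gives
\[
\lim_n\E[Zg(U^n)]=\lim_n\E\big[f(L^n_{t_1},\dots,L^n_{t_k})\,g(U^n)\big]
=\E[Z]\,\overline\E[g(U)].
\]
Such variables $Z$ are dense in $L^1(\sigma(L))$, so
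$\E[Zg(U^n)]\to\E[Z]\,\overline\E[g(U)]$ for all $Z$ in that space. As $U^n$ is
a function of $L$, any bounded $\f$-measurable $Z$ may be replaced by
$\E[Z\,|\,\sigma(L)]$. Hence $U^n\stab U$.
\end{proof}

\subsection{Main decomposition}

It remains to prove Proposition \ref{key}. Fix $y$, $u$ and $K\in(0,\infty)$, and
write $a:=u+u^\top$ and $\ell_n:=\log(1/\De_n)$. Note that
\begin{equation}\label{rate}
\De_n\de_n^\be=1/\ell_n\to0,\qquad (\log\de_n)/\ell_n\to1/\be .
\end{equation}
We take $n$ so large that $\ell_n\ge1$. The letter $C$ stands for finite
constants that depend only on $\be,H,y,u$ and $K$.

Let $L^K$ be $L$ with its jumps of norm greater than $K$ removed, and let
$\widetilde N$ be the compensated jump measure of $L^K$. Because $G$ is
symmetric, $L^K_t=\int_0^t\!\int x\,\widetilde N(ds,dx)$ is a square integrable
martingale, with $\E[e^{\im\lan z,L^K_t\ran}]=e^{-t\psi_K(z)}$. Integration by
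parts and \eqref{alg} give
\[
X_t:=\lan y,L^K_t\ran+\de_n\big\lan u,(L^K_t)^{\otimes2}-[L^K]_t\big\ran_{\tr}
=\int_0^t\lan h_s,dL^K_s\ran,\qquad h_s:=y+\de_n\,aL^K_{s-},
\]
where the dependence on $n$ is suppressed. The processes $L$ and $L^K$ agree on
$[0,\De_n]$ outside an event of probability at most $\De_nG(\|x\|>K)$. Thus
\begin{equation}\label{trunc}
\big|\varphi_n-\E[e^{\im X_{\De_n}}]\big|\le2\De_n\,G(\|x\|>K).
\end{equation}

Set $V_s(x):=1-\cos\lan h_s,x\ran\in[0,2]$. By It\^o's formula,
\[
e^{\im X_t}=1+\int_0^t\!\!\int e^{\im X_{s-}}
\big(e^{\im\lan h_s,x\ran}-1\big)\widetilde N(ds,dx)
-\int_0^t\!\!\int e^{\im X_{s-}}V_s(x)\,G_K(dx)\,ds,
\]
since the odd function $\sin\lan h_s,x\ran-\lan h_s,x\ran$ has $G_K$-integral
zero. Here $|e^{\im\lan h_s,x\ran}-1|^2=2V_s(x)\le\|h_s\|^2\|x\|^2$, and
$\E[\|h_s\|^2]$ is locally bounded in $s$. So the first integral is a square
integrable martingale, Fubini's theorem applies to the second, and
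\begin{equation}\label{ito}
1-\E[e^{\im X_t}]=\int_0^t\!\!\int\E\big[e^{\im X_s}V_s(x)\big]\,G_K(dx)\,ds .
\end{equation}
In particular $1-\E[e^{\im X_{\De_n}}]=D_n+R_n$, where
\[
D_n:=\int_0^{\De_n}\!\!\!\int\E[V_s(x)]\,G_K(dx)\,ds,\qquad
R_n:=\int_0^{\De_n}\!\!\!\int\E\big[(e^{\im X_s}-1)V_s(x)\big]\,G_K(dx)\,ds .
\]
The next two subsections show that
\begin{equation}\label{goal}
D_n/\De_n\to\psi_K(y)+\Psi(u)\qquad\text{and}\qquad R_n/\De_n\to0 .
\end{equation}
Together with \eqref{trunc} and $0\le\psi(y)-\psi_K(y)\le2G(\|x\|>K)$, this gives
\[
\limsup_n\big|\De_n^{-1}(1-\varphi_n)-\psi(y)-\Psi(u)\big|\le4\,G(\|x\|>K),
\]
and Proposition \ref{key} follows on letting $K\to\infty$.

\subsection{The dominating term}

Let $s\le\De_n$ and $\|x\|\le K$, and put $p:=1-\cos\lan y,x\ran$ and
$q:=s\,\psi_K(\de_nax)$. Since
$\lan h_s,x\ran=\lan y,x\ran+\lan\de_nax,L^K_{s-}\ran$, the characteristic
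function of $L^K$ gives the exact formula
\[
\E[V_s(x)]=1-e^{-q}\cos\lan y,x\ran=pe^{-q}+(1-e^{-q}).
\]
Using $qe^{-q}\le1-e^{-q}\le q$, we get
\begin{equation}\label{sandwich}
e^{-q}(p+q)\le\E[V_s(x)]\le p+q .
\end{equation}
By \eqref{psi} and \eqref{rate} we have
$q\le C\De_n\de_n^\be\|x\|^\be\le C/\ell_n$, so $e^{-q}\to1$ uniformly in $s$ and
$x$. Integrating \eqref{sandwich}, we find that
\begin{equation}\label{In}
\frac{D_n}{\De_n}=(1+o(1))\Big(\psi_K(y)+\frac{\De_n}2\,I_n(K)\Big),\qquad
I_n(K):=\int\psi_K(\de_nax)\,G_K(dx).
\end{equation}
Define $F(r):=\int_{\S_d}\psi_r(a\te)\,H(d\te)$. Polar coordinates and the
scaling relation in \eqref{psi} give
\[
I_n(K)=\de_n^\be\int_0^KF(K\de_n\rho)\,\frac{d\rho}\rho
=\de_n^\be\int_0^{K^2\de_n}F(r)\,\frac{dr}r .
\]
Now $F(r)\le Cr^{2-\be}$ by \eqref{psi}, and $F(r)\uparrow2\be\Psi(u)$ as
$r\to\infty$ by \eqref{Psi} and monotone convergence. The last integral
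therefore equals $(2\be\Psi(u)+o(1))\log\de_n$, and \eqref{rate} yields
\begin{equation}\label{Ilim}
\De_nI_n(K)\to2\Psi(u).
\end{equation}
This proves the first half of \eqref{goal}. In particular, $D_n\le C\De_n$ for
large $n$.

\subsection{The negligible term}

Again let $s\le\De_n$ and $\|x\|\le K$. Since $V\ge0$, the identity \eqref{ito}
implies
\[
\E\big[|e^{\im X_s}-1|^2\big]=2\,\mathrm{Re}\big(1-\E[e^{\im X_s}]\big)
\le2D_n\le C\De_n .
\]
From $\E[V_s(x)]\le p+q$, $p\le C\|x\|^2$ and the two bounds in \eqref{psi} we
also have
\[
\E[V_s(x)]\le C(1+\De_n\de_n^2)\|x\|^2\qquad\text{and}\qquad
\E[V_s(x)]\le C\|x\|^\be .
\]
Combine the first of these with $|e^{\im X_s}-1|\le2$, and the second with the
Cauchy--Schwarz inequality and $V_s(x)^2\le2V_s(x)$. This gives
\[
\E\big[|e^{\im X_s}-1|\,V_s(x)\big]\le
C\min\big\{(1+\De_n\de_n^2)\|x\|^2,\ \De_n^{1/2}\|x\|^{\be/2}\big\}.
\]
We integrate the first expression over $\|x\|\le1/\de_n$ and the second over
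$\|x\|>1/\de_n$:
\begin{align*}
\frac{|R_n|}{\De_n}
&\le C(1+\De_n\de_n^2)\int_0^{1/\de_n}\rho^{1-\be}\,d\rho
+C\De_n^{1/2}\int_{1/\de_n}^\infty\rho^{-1-\be/2}\,d\rho\\
&\le C\big(\de_n^{\be-2}+\De_n\de_n^\be+(\De_n\de_n^\be)^{1/2}\big).
\end{align*}
The right side tends to $0$ by \eqref{rate}. This proves the second half of
\eqref{goal}, and with it Proposition \ref{key} and Theorem \ref{th1}. \qed

\begin{rem}
The proof also covers a class of locally stable processes, an extension
anticipated in \cite[Remark 2.3]{HP21}. Replace $G(dx)$ by $w(x)G(dx)$, where
$w\ge0$ is measurable, bounded and even, and $w(x)\to1$ as $x\to0$. Symmetric
tempered stable processes are typical examples. Keep $\Psi$ as it is, and define
$\psi_K$ and $\psi$ with the new measure. All upper bounds above remain valid
with other constants, so only \eqref{Ilim} has to be checked. For the original
measure,
\[
I_n(K)=\iint\big(1-\cos(\de_n\lan ax,x'\ran)\big)\,G_K(dx)\,G_K(dx'),
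\]
and the limit in \eqref{Ilim} does not depend on $K$. For any
$\varepsilon\in(0,K)$, the pairs with $\max(\|x\|,\|x'\|)>\varepsilon$ thus
contribute $I_n(K)-I_n(\varepsilon)=o(1/\De_n)$. On the remaining pairs the new
factor $w(x)w(x')$ is uniformly close to $1$ when $\varepsilon$ is small. Hence
\eqref{Ilim} persists, and Theorem \ref{th1} holds with the same limit $U$.
\end{rem}

\end{document}
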